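# How Far Convex Feasible Sets Can Go: Query Complexity of Quadratic Minimization among Disjoint Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex feasible set (CFS) algorithm of Liu, Lin and Tomizuka minimizes a convex cost outside obstacles, with local guarantees. This paper determines which global guarantees are possible for a strictly convex quadratic cost on $\mathbb R^n$. The obstacles are convex, have disjoint closures, and are accessed through their signed distance functions. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the cost, let $\kappa=\lambda_n/\lambda_1$, and measure the cost above its unconstrained minimum. One CFS step from the unconstrained minimizer is within a factor $\kappa$ of the global optimum. To guarantee a factor $1/(1-\epsilon)$ with probability $1/2$, every algorithm needs at least $V/2-1$ evaluations, where
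$$V=\prod_{i=1}^n\max\Big\{1,\frac{1-\lambda_i/\lambda_n}{\epsilon}\Big\}^{1/2}.$$
For every such cost, single CFS steps from random references match this bound up to a factor polynomial in $n$, $\kappa$ and $1/\epsilon$. Two overlapping obstacles force exponentially many evaluations even when $\kappa=1$. The query bounds do not apply to planar motion planning. There we show that, among disjoint convex obstacles, $\kappa$ is the exact worst-case factor of CFS started at an unconstrained optimum with distinct waypoints.

**Key words.** Non-convex optimization, convex feasible set, signed distance, oracle complexity

**AMS subject classifications.** 90C26, 90C60, 52A27, 68T40

## 1. Introduction

Many motion planners replace the free space by a convex subset and minimize the cost there. The CFS algorithm [1] obtains this subset by linearizing a safety index of each obstacle at a reference point. For convex obstacles the index is the signed distance. If the obstacles have disjoint closures, the reference may even be infeasible [1, Lemma 5.1]. The analysis in [1] is local, and the global optimum appears only as a hope. We ask how close to that optimum the algorithm must come, and whether another use of the same information could do better.

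Several lines of work bear on this question. Convergence and iteration counts have been studied for related convexification methods [2, 3], but these results concern stationary points. Graphs of convex sets give global certificates [4], but they require an explicit decomposition of the free space.

The closest result is due to Brieden et al. [5]. Polynomially many separation queries approximate the Euclidean radii of a convex body within order $\sqrt{n/\log n}$, and no better, even with randomization. Our problem is an inradius problem with a prescribed center, in the norm given by the cost. However, their lower bound does not extend to signed distances. A cap cut from a ball is hard to find by separation queries, whereas one signed distance query at the center reveals it.

This paper determines the query complexity for signed distances up to a polynomial factor, separately for each quadratic cost (Theorem 4.1). For fixed $\kappa$, it follows that one CFS step has the best worst-case guarantee available from subexponentially many queries. For example, let $n=201$ and $\kappa=2$. One query guarantees a factor $2$, while a factor $1.5$ can require more than $10^{17}$ queries.

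The main idea is to describe which cuts of an ellipsoid can be seen from one inscribed ball. After a linear change of parameter, the possible cuts fill an ellipsoid with semi-axes $\sqrt{1-\lambda_i/\lambda_n}$, and each query sees only a ball of radius about $\sqrt\epsilon$ in it.

Several ingredients are borrowed. Hiding a random cap is a standard device [5]. The exponent $(n-1)/2$ as $\epsilon\to0$ is familiar from polytope approximation [6]. The product $V$ is the volumetric estimate for covering an ellipsoid by balls, studied by Dumer, Pinsker and Prelov [7]. Our sampling distribution and change of measure are modeled on Gaussian rate-distortion theory [8]. The nearest-point property in Lemma 4.3 is implicit in the proof of [1, Lemma 5.1].

Section 2 sets up the problem, and Section 3 describes the restart scheme. Section 4 proves the query bounds and shows why their assumptions are needed. Section 5 treats mobile robots, and Section 6 concludes.

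## 2. The Optimization Problem

### 2.1. Cost and Constraints

We study the benchmark problem $J^*=\min_{x\in\Gamma}J(x)$ of [1] in $\mathbb R^n$, $n\ge2$, under two assumptions.

**Assumption 2.1 (Cost).** $J(x)=x^TMx$, where $M=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $1/\kappa=\lambda_1\le\dots\le\lambda_n=1$.

**Assumption 2.2 (Constraint).** $\Gamma$ is nonempty. It is the complement of finitely many nonempty open convex sets $O_i$ with pairwise disjoint closures. The safety index $\phi_i$ is the signed distance to $O_i$, negative inside.

Every strictly convex quadratic takes the form in Assumption 2.1 after a rigid motion, subtraction of its minimum, and scaling of its values. We write
$$D=I-M=\operatorname{diag}(d_1,\dots,d_n),\qquad W=M^{-1/2}D^{1/2}.$$
Note that $d_n=0$.

For $0<\epsilon<1$, a point $x\in\Gamma$ is *$\epsilon$-optimal* if $J(x)\le J^*/(1-\epsilon)$. Define
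$$V(\epsilon)=\prod_{i=1}^n\max\{1,d_i/\epsilon\}^{1/2}.$$

### 2.2. The Query Model

An algorithm knows $M$ and $\epsilon$, and learns about $\Gamma$ only through queries. A query at any $x\in\mathbb R^n$ returns the germ of every $\phi_i$ at $x$. This includes its value, its sub-differential, and any higher derivatives that exist. Queries may be adaptive and randomized, and all other computation is free. The model covers CFS, sequential quadratic programming and interior point methods, with arbitrary restarts.

An algorithm *succeeds* if, on every admissible instance, it returns an $\epsilon$-optimal point with probability at least $1/2$. Let $Q(M,\epsilon)$ be the least worst-case number of queries of an algorithm that succeeds under Assumption 2.2.

## 3. Solving the Problem by Restarts

### 3.1. One Convex Feasible Set Step

Each $\phi_i$ is convex and has a sub-gradient $g_i(x)$ of unit length at every point. As in the proof of [1, Lemma 5.1], we always use such a sub-gradient. The convex feasible set and the CFS step at a reference $x$ are
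$$\mathcal F(x)=\bigcap_i\{y:\phi_i(x)+g_i(x)\cdot(y-x)\ge0\}\subset\Gamma,\qquad x^+=\arg\min_{y\in\mathcal F(x)}J(y).$$
Computing $x^+$ takes one query.

### 3.2. Choosing the References

**Algorithm 1 (Restarted CFS).**

1. Compute $0^+$ and set $t_0=J(0^+)^{1/2}$. If $t_0=0$ or $\epsilon\ge1-1/\kappa$, return $0^+$.
2. Set $\epsilon'=(1-1/n)\epsilon$, $K=\lceil\kappa\sqrt{n/\epsilon}\,\rceil$ and $P=\lceil37(n+1)V(\epsilon)\rceil$.
3. Repeat the following $P$ times, independently. Draw $Z$ with independent centered Gaussian coordinates of variances $\max\{d_i/\epsilon'-1,0\}$, and set $z=Z/\|Z\|$. Compute $x^+$ for $x=(jt_0/K)Wz$, $j=1,\dots,K$.
4. Return the computed point of least cost.

Only one step is taken from each reference. After the first query, all remaining queries can be made in parallel.

## 4. The Query Complexity

The following theorem is the main result.

**Theorem 4.1 (Query complexity).** *Under Assumptions 2.1 and 2.2, for every $0<\epsilon<1$,*
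$$\tfrac12V(\epsilon)-1\ \le\ Q(M,\epsilon)\ \le\ C_0\,\kappa\, n^{3/2}\epsilon^{-1/2}\,V(\epsilon),$$
*where $C_0$ is an absolute constant. The lower bound already holds for one bounded obstacle, and Algorithm 1 attains the upper bound. If $\epsilon\ge1-1/\kappa$, the single step $0^+$ is $\epsilon$-optimal.*

Taking the worst cost gives an asymptotically exact trade-off.

**Corollary 4.2 (Optimal error).** *Fix $\kappa>1$. For $Q\ge1$, let $\epsilon_n(Q)$ be the infimum of those $\epsilon$ for which $Q(M,\epsilon)\le Q$ for all $n\times n$ cost matrices of condition number at most $\kappa$. Then*
$$(1-1/\kappa)(2Q+2)^{-2/(n-1)}\le\epsilon_n(Q)\le1-1/\kappa.$$
*If $n^{-1}\ln Q_n\to c\in[0,\infty)$, then $\epsilon_n(Q_n)\to(1-1/\kappa)e^{-2c}$.*

### 4.1. Preliminary Results

Lemma 4.3 bounds the cost after one step, and Lemma 4.4 shows that a random ray is often well placed. These two give the upper bound. Lemmas 4.5 and 4.6 limit what one query can reveal, and Lemma 4.7 turns that limit into a lower bound.

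**Lemma 4.3 (One step).** *The set $\mathcal F(x)$ contains a point of $\Gamma$ nearest to $x$. If $x=W\zeta$, then*
$$J(x^+)\le\|\zeta\|^2+\operatorname{dist}(x,\Gamma)^2.\tag{4.1}$$
*In particular, $J(0^+)\le\kappa J^*$.*

*Proof.* If $x\in\Gamma$, then $y=x$ lies in $\mathcal F(x)$. Otherwise let $x\in O_1$, and set $\rho=-\phi_1(x)$ and $y=x+\rho g_1(x)$. The first inequality defining $\mathcal F(x)$ holds at $y$ with equality. The closed ball of radius $\rho$ about $x$ lies in $\overline{O_1}$, so $\phi_i(x)\ge\rho$ for $i\ne1$. The remaining inequalities therefore hold at $y$ as well. Since $\operatorname{dist}(x,\Gamma)\ge\rho$, the point $y\in\mathcal F(x)\subset\Gamma$ is a nearest point.

If $x=W\zeta$, then
$$M^{1/2}y=D^{1/2}\zeta+M^{1/2}(y-x).$$
The matrix $[D^{1/2}\ \ M^{1/2}]$ has orthonormal rows because $D+M=I$. Hence $J(y)\le\|\zeta\|^2+\|y-x\|^2$, which gives (4.1). For the last statement, take $\zeta=0$ and use $J^*\ge\operatorname{dist}(0,\Gamma)^2/\kappa$. ∎

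**Lemma 4.4 (Random rays).** *Let $S$ be a $k\times k$ diagonal matrix with diagonal entries in $(0,1)$, and let $Z\sim N(0,S^{-1}-I)$. For every $w\in\mathbb R^k$,*
$$\Pr\big[\operatorname{dist}(w,\mathbb R_{\ge0}Z)^2\le w^TSw\big]\ge\frac{\sqrt{\det S}}{22(k+2)}.$$

*Proof.* The case $w=0$ is trivial. Otherwise put $C=I-S$. The event is unchanged by positive scaling of $w$, so we may assume $w^TSCw=1$. For $\alpha>0$, define
$$f_\alpha(z)=\|z-\alpha w\|^2-\alpha^2w^TSw=\|z\|^2-2\alpha z\cdot w+\alpha^2w^TCw.$$
If $f_\alpha(Z)\le0$, then the point $Z/\alpha$ shows that the event occurs.

The inverse covariance of $Z$ is $C^{-1}-I$. So the density of $Z$ equals $\sqrt{\det S}\,e^{f_\alpha(z)/2}$ times the density of $N(\alpha Cw,C)$. For a standard Gaussian vector $g$, this gives
$$\Pr[f_\alpha(Z)\le0]\ge e^{-1}\sqrt{\det S}\ \Pr\big[-2\le f_\alpha(\alpha Cw+C^{1/2}g)\le0\big].\tag{4.2}$$

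Put $B=w^TSC^{1/2}g$ and $A=g^TCg+B^2$. Expanding the square yields
$$f_\alpha(\alpha Cw+C^{1/2}g)=\|C^{1/2}g-\alpha Sw\|^2-\alpha^2w^TSw=A-(\alpha+B)^2.$$
We have $\mathbb EB^2=w^TS^2Cw\le1$, so $\mathbb EA\le k+1$. By Markov's inequality, $A\le2k+2$ with probability at least $1/2$.

Let $\Lambda=\sqrt{2k+4}$. The value $A-(\alpha+B)^2$ lies in $[-2,0]$ for all
$$\alpha\in[\sqrt A-B,\ \sqrt{A+2}-B].$$
When $A\le2k+2$, this interval has length at least $1/\Lambda$. It is then also contained in $[0,2\Lambda]$, because $|B|\le\sqrt A$.

Averaging over $\alpha\in(0,2\Lambda]$ shows that, for some $\alpha$, the probability on the right of (4.2) is at least $1/(4\Lambda^2)=1/(8(k+2))$. Since $8e<22$, the lemma follows. ∎

For a bounded open convex set $O$, let $\phi_O$ denote its signed distance. Let $B_O(x)\subset\overline O$ be the closed ball of radius $\max\{-\phi_O(x),0\}$ centered at the projection of $x$ onto $\overline O$. It is a single point when $x\notin O$.

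**Lemma 4.5 (Invisible cuts).** *If an open half-space $H$ contains $B_O(x)$, then $\phi_{O\cap H}=\phi_O$ in a neighborhood of $x$.*

*Proof.* The center and radius of $B_O(x)$ are continuous in $x$, so the inclusion persists nearby. It therefore suffices to prove equality at $x$.

If $x\in O$, the interior of $B_O(x)$ lies in $O\cap H\subset O$, so the depth of $x$ is unchanged. If $x\notin O$, its projection lies in $\overline O\cap H\subset\overline{O\cap H}$, so the distance is unchanged. ∎

**Lemma 4.6 (Cuts that meet one ball).** *Let $\mathcal B$ be a closed Euclidean ball, possibly of radius zero, contained in $\{J\le1\}$, and let $0<t<1$. Then the set*
$$\Big\{D^{1/2}a:\ \|a\|=1,\ \max_{y\in\mathcal B}a\cdot M^{1/2}y\ge t\Big\}$$
*is contained in a ball of radius $\sqrt{1-t^2}$.*

*Proof.* Let $\mathcal B$ have center $p$ and radius $\rho$, and put $q=M^{1/2}p$. For every $b\in\mathbb R^n$,
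$$b\cdot q+\rho\|M^{1/2}b\|=\max_{y\in\mathcal B}b\cdot M^{1/2}y\le\|b\|.\tag{4.3}$$
Consider
$$\mathcal C=\{(D^{1/2}b,\tau):\ b\in\mathbb R^n,\ \tau\ge\|M^{1/2}b\|,\ b\cdot q+\rho\tau\ge t\}\subset\mathbb R^{n+1}.$$
This is a linear image of a convex set, so it is convex. Every $a$ in the statement gives a unit vector $\hat a=(D^{1/2}a,\|M^{1/2}a\|)\in\mathcal C$. We may therefore assume that $\mathcal C$ is nonempty.

*Claim: every point of $\mathcal C$ has norm at least $t$.* Take $b$ and $\tau$ as in the definition of $\mathcal C$. Move $b$ along the coordinate direction $e_n$ or $-e_n$, whichever does not decrease $b\cdot q$, until $\|M^{1/2}b\|=\tau$. Since $d_n=0$, the vector $D^{1/2}b$ does not change. Now (4.3) gives
$$t^2\le\|b\|^2=\|D^{1/2}b\|^2+\tau^2,$$
which proves the claim.

By separation, there is a unit vector $v$ such that $v\cdot c\ge t$ for all $c\in\mathcal C$. Hence
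$$\|\hat a-tv\|^2=1-2t\,v\cdot\hat a+t^2\le1-t^2.$$
Dropping the last coordinate completes the proof. ∎

Consider a base instance and a second instance indexed by $a$. We say that $x$ *exposes* $a$ if the two instances answer a query at $x$ differently, or disagree on whether $x$ is feasible. The next lemma is the usual averaging argument.

**Lemma 4.7 (Hidden instances).** *Suppose that $J\ge1$ on the feasible set of the base instance, and that a random instance $a$ always has optimal value below $1-\epsilon$. If each $x$ exposes $a$ with probability at most $p$, then an algorithm that succeeds on these instances with $Q$ queries has $Q+1\ge1/(2p)$.*

*Proof.* Fix the random choices of the algorithm and run it on the base instance. This determines at most $Q$ queries and one output. If none of these points exposes $a$, the run on instance $a$ is identical. Its output is then infeasible or has cost at least $1$, so it is not $\epsilon$-optimal. Averaging over $a$ and the random choices gives $1/2\le(Q+1)p$. ∎

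### 4.2. Proof of the Main Result

*Proof of Theorem 4.1.* The statement about $0^+$ follows from Lemma 4.3.

**The lower bound.** Let $\mathcal I=\{i:d_i>\epsilon\}$. If $\mathcal I$ is empty, there is nothing to prove. Fix $t>0$ with $t^2<1-\epsilon$. The base obstacle is $E=\{J<1\}$. For a unit vector $a$, the hidden obstacle is
$$O_a=E\cap\{y:a\cdot M^{1/2}y<t\}.$$
The point $tM^{-1/2}a$ lies outside $O_a$ and has cost $t^2$.

Choose $(a_i)_{i\in\mathcal I}$ uniformly from the unit ball of $\mathbb R^{\mathcal I}$. Since $n\notin\mathcal I$, we can choose $a_n\ge0$ to make $\|a\|=1$, with all other coordinates zero. The $\mathcal I$-coordinates of $D^{1/2}a$ are then uniform in a solid ellipsoid with semi-axes $\sqrt{d_i}$.

Fix $x$. By Lemma 4.5, it can expose $a$ only if $a\cdot M^{1/2}y\ge t$ for some $y\in B_E(x)$. By Lemma 4.6, this confines $D^{1/2}a$ to a ball of radius $\sqrt{1-t^2}$ that does not depend on $a$. Projecting onto $\mathbb R^{\mathcal I}$ and comparing volumes, we find that $x$ exposes $a$ with probability at most
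$$p=\prod_{i\in\mathcal I}\Big(\frac{1-t^2}{d_i}\Big)^{1/2}.$$
Apply Lemma 4.7 and let $t^2\uparrow1-\epsilon$. This gives $Q(M,\epsilon)+1\ge V(\epsilon)/2$.

**The upper bound.** Algorithm 1 uses at most $1+PK$ queries, which is within the stated bound. We may assume that $\epsilon<1-1/\kappa$ and that $0$ lies in an obstacle $O$. Let $x^*$ be a global optimum, and set
$$t=\sqrt{J^*},\qquad a=M^{1/2}x^*/t,\qquad w=D^{1/2}a,\qquad \mu=a^TMa.$$
Then $\|a\|=1$ and $\mu=1-\|w\|^2\ge1/\kappa$.

The connected set $\{J<t^2\}$ is covered by the disjoint open obstacles, so it lies in $O$. Hence $x^*\in\partial O$, and a supporting hyperplane of $O$ at $x^*$ must be tangent to this ellipsoid. It follows that
$$O\subset\{y:a\cdot M^{1/2}y<t\}.$$
Moreover, $\partial O\subset\Gamma$ because the closures of the obstacles are disjoint. A point of $O$ is therefore at least as close to $\Gamma$ as to this hyperplane:
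$$\operatorname{dist}(W\zeta,\Gamma)\le\frac{t-w\cdot\zeta}{\sqrt\mu}\qquad\text{whenever }W\zeta\in O.\tag{4.4}$$

Call a unit vector $z$ *good* if $c=z\cdot w$ satisfies $c\ge0$ and $\|w\|^2-c^2\le\epsilon'$.

*Claim 1: some sampled direction is good with probability at least $1/2$.* Let $\mathcal I'=\{i:d_i>\epsilon'\}$, which has between $1$ and $n-1$ elements. Apply Lemma 4.4 to the $\mathcal I'$-coordinates of $w$, with $S=\operatorname{diag}(\epsilon'/d_i)_{i\in\mathcal I'}$. Since $S\prec I$, the event in that lemma forces $c\ge0$. It also gives
$$\|w\|^2-c^2\le\sum_{i\in\mathcal I'}\epsilon'a_i^2+\sum_{i\notin\mathcal I'}d_ia_i^2\le\epsilon'.$$
Furthermore,
$$(\det S)^{-1/2}=V(\epsilon')\le(1-1/n)^{-(n-1)/2}V(\epsilon)\le\sqrt e\,V(\epsilon).$$
Since $22\sqrt e<37$, each direction is good with probability at least $1/P$. All $P$ directions fail with probability at most $1/e$.

*Claim 2: if a good direction $z$ is sampled, the output is $\epsilon$-optimal.* Set
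$$\beta=\frac{t^2}{\mu+c^2},\qquad s^*=\frac{tc}{\mu+c^2},\qquad \Delta=\frac{t_0}{K}.$$
Since $1-\epsilon'\le\mu+c^2\le1$, we have $\beta\le t^2/(1-\epsilon')$. If $t_0^2\le\beta$, then $0^+$ is already $\epsilon$-optimal. Otherwise $0\le s^*\le\sqrt\beta<t_0$.

Let $s$ be the largest integer multiple of $\Delta$ in $[0,s^*]$ such that $x=sWz$ lies in $O$. It exists because $0\in O$, and the algorithm computes $x^+$. There are two cases.

If $s+\Delta>s^*$, then (4.1) and (4.4) give
$$J(x^+)\le s^2+\frac{(t-sc)^2}{\mu}=\beta+\frac{\mu+c^2}{\mu}(s-s^*)^2\le\beta+\kappa\Delta^2.$$

If $s+\Delta\le s^*$, then $(s+\Delta)Wz\notin O$, so the segment from $x$ to this point meets $\partial O\subset\Gamma$. Thus $\operatorname{dist}(x,\Gamma)^2\le\Delta^2\|Wz\|^2\le\kappa\Delta^2$. Since $s^2\le\beta$, (4.1) again gives $J(x^+)\le\beta+\kappa\Delta^2$.

By Lemma 4.3, $t_0^2\le\kappa t^2$, so $\kappa\Delta^2\le t^2\epsilon/n=t^2(\epsilon-\epsilon')$. In both cases,
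$$J(x^+)\le t^2\Big(\frac1{1-\epsilon'}+\epsilon-\epsilon'\Big)\le\frac{t^2}{1-\epsilon}.$$
Claims 1 and 2 show that Algorithm 1 succeeds. ∎

*Proof of Corollary 4.2.* One query suffices for $\epsilon\ge1-1/\kappa$. For smaller $\epsilon$,
$$V(\epsilon)\le\Big(\frac{1-1/\kappa}{\epsilon}\Big)^{(n-1)/2},$$
with equality for $M=\operatorname{diag}(1/\kappa,\dots,1/\kappa,1)$. Theorem 4.1 now gives the two inequalities. They imply the required lower limit and settle the case $c=0$.

If $c>0$, fix $\epsilon$ strictly between $(1-1/\kappa)e^{-2c}$ and $1-1/\kappa$. The upper bound of Theorem 4.1 is then at most $e^{c'n+o(n)}$ for some $c'<c$. This is below $Q_n$ for large $n$. ∎

### 4.3. The Role of the Assumptions

For $J(x)=\|x\|^2$, one CFS step is globally optimal under Assumption 2.2. The framework of [1] also permits overlapping obstacles and other safety indices. The next proposition shows that either change destroys the guarantee for every algorithm. So does withholding the depth at infeasible references.

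**Proposition 4.8 (Relaxed constraints).** *Let $J(x)=\|x\|^2$ and $n\ge3$. A successful algorithm needs at least $\frac12\epsilon^{-(n-2)/2}-1$ queries in each of the following settings.*

1. *There are two convex obstacles, given by their signed distances, which may overlap.*
2. *There is one convex obstacle, given by an arbitrary convex safety index.*
3. *There is one convex obstacle $O$, and queries reveal only the unsigned distance $\max\{\phi_O,0\}$.*

*Proof.* Fix $0<s<t<\sqrt{1-\epsilon}$. If $a$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, and $\|v\|\le1$, then
$$\Pr[a\cdot v\ge s]\le\tfrac12(1-s^2)^{(k-1)/2}.\tag{4.5}$$
Indeed, a hemisphere is a graph over the unit ball of $\mathbb R^{k-1}$ with radially increasing area density. The cap lies over the concentric ball of radius $\sqrt{1-s^2}$.

*Case 1.* Write $y=(u,y_n)$ and set $\theta=(t-s)/2$. The base obstacles are
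$$O_\pm=\{y:\|y\|<1,\ \pm y_n>-\theta^2\}.$$
Their union is the open unit ball. For a uniform unit vector $a\in\mathbb R^{n-1}$, the hidden obstacles are
$$O_\pm\cap\{y:\pm y_n>\theta(a\cdot u-t)\}.$$
They leave the point $(ta,0)$ feasible.

Let $B_{O_+}(x)$ have center $(v,v_n)$ and radius $\rho$. Then $\|v\|\le1$, $\rho\le1$ and $v_n-\rho\ge-\theta^2$. The minimum of $y_n-\theta(a\cdot u-t)$ over this ball is
$$v_n-\theta(a\cdot v-t)-\rho\sqrt{1+\theta^2}\ \ge\ \theta\big(t-a\cdot v-\tfrac32\theta\big).$$
This is positive when $a\cdot v<s$. The obstacle $O_-$ is treated symmetrically. By Lemma 4.5 and (4.5), $x$ exposes $a$ with probability at most $(1-s^2)^{(n-2)/2}$.

*Case 2.* Let $a$ be a uniform unit vector in $\mathbb R^n$. Use the base index $\|x\|-1$ and the hidden index
$$\max\{\|x\|-1,\ (a\cdot x-t)/s\}.$$
The point $ta$ is feasible for the hidden instance. The two indices agree near $x$ whenever $a\cdot x\le s\|x\|$.

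*Case 3.* Use the obstacles defined in Case 2. Let $v$ be the projection of $x$ onto the closed unit ball. If $a\cdot v<s$, the unsigned distances agree near $x$, and the two instances agree on the feasibility of $x$.

By (4.5), the probability bound from Case 1 also holds in Cases 2 and 3. Apply Lemma 4.7 and let $s\uparrow\sqrt{1-\epsilon}$. ∎

**Remark 4.9.** In these settings, $Q$ queries cannot guarantee a factor below $(n-2)/(2\ln(2Q+2))$. Cases 2 and 3 are versions of the classical obstruction in [5], included for comparison. Case 1 shows that a single overlap restores this obstruction even when exact signed distances are available.

## 5. Application to Motion Planning for Mobile Robots

In [1, Section 5], the variable is a trajectory $\mathbf x=(x_1,\dots,x_h)\in\mathbb R^{2h}$ with fixed endpoints, and obstacles constrain the waypoints. The costs used there have the form
$$J(\mathbf x)=J_0+(\mathbf x-\mathbf x^u)^T(G\otimes I_2)(\mathbf x-\mathbf x^u),\qquad G=c_1I+c_2L+c_3L^2.\tag{5.1}$$
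Here $\mathbf x^u$ is the unconstrained optimum and $L=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{h\times h}$. The constants $c_i\ge0$ are not all zero. Let $\kappa$ be the condition number of $G$.

The hard instances of Section 4 do not have this product structure, so they give no query lower bound for planar planning. The one-step guarantee does carry over, and further CFS iterations do not improve it in the worst case.

**Theorem 5.1 (Exact factor in the plane).** *Suppose that, at each time step, the obstacles satisfy Assumption 2.2 in $\mathbb R^2$. Start CFS at $\mathbf x^{(0)}=\mathbf x^u$. Then*
$$J(\mathbf x^{(k)})-J_0\le\kappa\,(J^*-J_0)\qquad\text{for all }k\ge1.$$
*For every cost (5.1) whose unconstrained optimum has distinct waypoints, the factor $\kappa$ cannot be reduced. This holds even for the limit of the iterates among static rectangles.*

*Proof.* Both $\Gamma$ and $\mathcal F(\mathbf x^u)$ are products over the waypoints. Applying the first part of Lemma 4.3 to each factor shows that $\mathcal F(\mathbf x^u)$ contains a feasible trajectory nearest to $\mathbf x^u$. Hence
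$$J(\mathbf x^{(1)})-J_0\le\lambda_{\max}(G)\operatorname{dist}(\mathbf x^u,\Gamma)^2\le\kappa(J^*-J_0).$$
Later steps do not increase the cost, because a feasible reference belongs to its own convex feasible set.

For sharpness, fix $0<\delta<1$ and set $r_q=\eta\sin(\pi q/(h+1))$ with $\eta>0$. The vectors $(r_q)$ and $((-1)^qr_q)$ are eigenvectors of $L$ for its smallest and largest eigenvalues, respectively. The same is therefore true for $G$.

Around each waypoint $x^u_q$, place the rectangle
$$x_q^u+\{(p_1,p_2):\ |p_1|<2r_q,\ \ -(1+\delta)r_q<(-1)^qp_2<r_q\}.$$
For small $\eta$, these rectangles have disjoint closures. Moreover, at a reference in one closed rectangle, the half-planes generated by all the others contain that rectangle.

At $x_q^u$, the $q$-th rectangle generates the half-plane $(-1)^qp_2\ge r_q$. Consider the trajectory with displacements $(0,(-1)^qr_q)$ from $\mathbf x^u$. It satisfies these constraints with equality. Its cost gradient is $2\lambda_{\max}(G)$ times its displacement, so the KKT conditions hold and it equals $\mathbf x^{(1)}$. Each waypoint is now the midpoint of a side, and its own rectangle generates the same half-plane again. Thus $\mathbf x^{(1)}$ is a fixed point, with
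$$J(\mathbf x^{(1)})-J_0=\lambda_{\max}(G)\sum_q r_q^2.$$

The displacements $(0,(1+\delta)r_q)$ are also feasible, so
$$J^*-J_0\le(1+\delta)^2\lambda_{\min}(G)\sum_qr_q^2.$$
The ratio is at least $\kappa/(1+\delta)^2$, and $\delta$ can be arbitrarily small. ∎

**Remark 5.2.** The experiments in [1] minimize squared acceleration and start from the straight line. In that case $J_0=0$, the straight line is $\mathbf x^u$, and $G$ is a multiple of $L^2$. The supremum of the ratio between the CFS cost and the optimal cost, over scenes of convex obstacles with disjoint closures, is therefore exactly $\cot^4\!\big(\pi/(2h+2)\big)$.

## 6. Conclusion

For quadratic costs and disjoint convex obstacles given by signed distances, one CFS step from the unconstrained minimizer comes within a factor $\kappa$ of the global optimum. The number of queries needed for any better factor is $V(\epsilon)$, up to a factor polynomial in $n$, $\kappa$ and $1/\epsilon$. Parallel single steps of CFS attain this bound, so iteration and higher derivatives can save at most a polynomial factor in the worst case. The guarantee fails once two obstacles may overlap or the safety index is an arbitrary convex function. The corresponding trade-off for non-quadratic costs remains to be determined.

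## References

[1] C. Liu, C.-Y. Lin, and M. Tomizuka, *The convex feasible set algorithm for real time optimization in motion planning*, SIAM J. Control Optim., 56 (2018). arXiv:1709.00627.

[2] J. Bolte and E. Pauwels, *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs*, Math. Oper. Res., 41 (2016). arXiv:1409.8147.

[3] S. Gratton and Ph. L. Toint, *Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof*, arXiv:2601.15970, 2026.

[4] T. Marcucci, M. Petersen, D. von Wrangel, and R. Tedrake, *Motion planning around obstacles with convex optimization*, Science Robotics, 8 (2023). arXiv:2205.04422.

[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika, 48 (2001).

[6] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974).

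[7] I. Dumer, M. S. Pinsker, and V. V. Prelov, *On coverings of ellipsoids in Euclidean spaces*, IEEE Trans. Inform. Theory, 50 (2004).

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006, Chapter 10.
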